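# The Price of Adaptive Arrivals for Learning Equilibria in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching platform learns its users' preferences while those users decide, partly from experience, whether to return. For markets with transfers, Jagadeesan, Wei, Wang, Jordan and Steinhardt showed that optimism achieves cumulative instability $O(N\sqrt{nT\log(NT)})$ over $T$ rounds, when at most $n$ of $N$ agents arrive per round. We show how much of this logarithm is necessary. A polynomial-time algorithm achieves regret $O(N\sqrt{nT\ell})$, where $\ell=\log(e\min\{n,N/n\})$, against every adaptive arrival process. We also prove a lower bound that matches this rate up to a constant when $n\le N^{1/\log\log N}$ or $n=\Theta(N)$, and up to a factor $O(\sqrt{\log\log N})$ for all $n$. Thus the logarithm of the horizon can be removed, but no algorithm achieves $O(N\sqrt{nT})$ in general.

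## 1 Introduction

A platform that is still learning what its users want does not choose which users show up. A driver who has had several poor trips may stay away, and a client may come back only while a suitable freelancer is listed. Participation can therefore depend on the same noisy experiences from which the platform learns. *How much harder is it to learn an equilibrium when arrivals react to the past?*

We study this question in the framework of Jagadeesan et al. [JWW+21]. In each round, the platform chooses a matching with transfers, receives noisy feedback from matched agents, and pays the Subset Instability of its choice. Their main theorem bounds the regret of an algorithm, MatchUCB, by $O(N\sqrt{nT\log(NT)})$ for unstructured preferences. Its proof places no restriction on arrivals. They also show that the bound is optimal up to logarithmic factors.

We make two contributions. (i) We reduce the logarithm in the upper bound to one that does not depend on $T$, still allowing arbitrary arrivals. (ii) We prove that nearly all of the remaining logarithm is unavoidable. Table 1 summarizes the results.

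| Arrivals per round | Upper bound of [JWW+21] | Our upper bound | Our lower bound |
|---|---|---|---|
| $n\le N^{1/\log\log N}$ | $\sqrt{\log(NT)}$ | $\sqrt{\log n}$ | $\sqrt{\log n}$ |
| $n=N^{c}$, fixed $0<c<1$ | $\sqrt{\log(NT)}$ | $\sqrt{\log N}$ | $\sqrt{\log N/\log\log N}$ |
| $n=\Theta(N)$ | $\sqrt{\log(NT)}$ | $1$ | $1$ |

*Table 1: Order of the regret divided by $N\sqrt{nT}$, for $nT\ge N^2\log N$.*

**Designing the algorithm.** We use confidence intervals narrow enough that some of them fail. A failure costs the platform only if the pair lies in the optimal matching of some coalition. There are at most $\binom{N}{2k}$ such matchings with $k$ edges, which is far fewer than the number of all matchings of that size. This count controls the cost when $n$ is large. When $n$ is small, we tie the width of a pair's interval to how often the pair has been present.

**Theorem 1.1 (Upper bound, informal).** *An optimistic algorithm has regret $O\big(N\sqrt{nT\log(e\min\{n,N/n\})}\big)$ under adaptive arrivals.*

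**Complexity of learning under adaptive arrivals.** Our main technical result is an arrival process that makes the platform test a typical pair again and again. Valuable partners leave as soon as they start to look valuable, while those the platform has overlooked come back. The difficulty is that an arrival process selects agents rather than pairs. Its choice of $n$ agents determines about $n^2$ available pairs at once.

**Theorem 1.2 (Lower bound, informal).** *The rate in Theorem 1.1 is optimal up to a constant for $n\le N^{1/\log\log N}$ and for $n=\Theta(N)$. It is optimal up to $O(\sqrt{\log\log N})$ for every $n$.*

### 1.1 Related work

The closest work is [JWW+21], from which we take the model, the objective, and the idea of playing an outcome that is stable for optimistic utilities. Min et al. [MWX+22] extend that framework to Markov matching markets. A separate literature treats markets without transfers [LMJ20], including changing availability [UY26] and changing contexts [LMPM26]. It uses different notions of regret.

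When incentives are ignored, learning a matching is a combinatorial semi-bandit problem [KWAS15]. For a fixed action set, mirror descent avoids logarithmic factors [ABL14]. Ye et al. [YWLL25] remove the logarithm of the horizon with an index based on MOSS [AB09]. Our horizon-dependent bonus and peeling argument also follow MOSS. These results concern neither transfers nor changing availability.

Changing availability is the subject of sleeping bandits [KNS10]. Huang et al. [HHP26] prove upper bounds and algorithm-specific lower bounds for Thompson sampling in sleeping semi-bandits. In adversarial bandits, Bacchiocchi et al. [BCC26] obtain a logarithmic factor from an adversary that switches off an arm's advantage after enough plays. Our utilities are fixed, so that device is unavailable.

Finally, our lower bound uses graphs that decompose into large induced matchings [RS78], which Alon, Moitra and Sudakov [AMS12] showed can be dense. Shifting a linear form along nearly orthogonal directions is a device from the constructions in [FLN+02, GKK12]. Our use of it to alter a function at one concealed point resembles a distributed point function [GI14].

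## 2 Preliminaries

There are $N$ agents, of whom $\lfloor N/2\rfloor$ are customers and the rest are providers. (The upper bound holds for any split.) For an ordered pair $p=(a,a')$ on opposite sides, $u_p=u_a(a')\in[-1,1]$ is the utility of $a$ for $a'$. Unmatched agents have utility zero. Sums over $p\in X$, for a matching $X$, include both orientations of every edge.

A *market outcome* $(X,\tau)$ on a set $\mathcal A$ of agents consists of a matching and transfers. Transfers sum to zero within each matched pair and vanish for unmatched agents. The net utility of $a$ is $u_a(\mu_X(a))+\tau_a$, where $\mu_X(a)$ is the partner of $a$.

The outcome is *stable* if all net utilities are nonnegative and the net utilities of any customer $a$ and provider $a'$ sum to at least $u_a(a')+u_{a'}(a)$. For any utilities, a stable outcome exists and can be computed by linear programming [SS71].

Let $X_S$ be a maximum weight matching on $S$. The *Subset Instability* [JWW+21] of an outcome is

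$$
I(X,\tau;u,\mathcal A)=\max_{S\subseteq\mathcal A}\Big(\sum_{p\in X_S}u_p-\sum_{a\in S}\big(u_a(\mu_X(a))+\tau_a\big)\Big).
$$

Taking $S=\mathcal A$ shows that it is at least the *utility difference* $\sum_{p\in X_{\mathcal A}}u_p-\sum_{p\in X}u_p$.

We break ties in the definition of $X_S$ by one infinitesimal generic perturbation of the edge weights, and call the matchings $X_S$ *canonical*.

## 3 Learning Problem and Feedback Model

Fix $2\le n\le N$ and $T\ge1$, all known to the platform. An environment fixes $u$. Round $t$ then proceeds as follows.

1. A set $\mathcal A^t$ of at most $n$ agents arrives. It may depend on $u$, on earlier outcomes and feedback, and on the environment's own randomness.
2. The platform chooses an outcome $(X^t,\tau^t)$ on $\mathcal A^t$.
3. For each $p\in X^t$, the platform observes $u_p$ plus noise. Given the past and the current outcome, the noise terms are independent, centered and $1$-subgaussian.

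The regret is $R_T=\sum_t I(X^t,\tau^t;u,\mathcal A^t)$. Let $R^*(N,n,T)$ be the infimum over randomized algorithms of the supremum over environments of $\mathbb E R_T$. Logarithms are natural, and all implied constants are universal. Put

$$
h=\log\frac{eN}{n},\qquad \ell=\min\{\log(en),\,h\},\qquad \ell_-=\min\Big\{\log(en),\,\frac{h}{\log(eh)}\Big\}.
$$

## 4 Regret Bounds

### 4.1 Algorithm

Let $b=nT/N^2$, and define

$$
\rho(s)=b^{-1/2}\max\{(s/b)^{-3/4},\,(s/b)^{-1/4}\}.
$$

In each round, the algorithm does the following.

1. For each ordered pair $p$ that is present, let $s_p$ be its number of past observations and $\bar u_p$ their mean. Let $m_p$ be the number of rounds, including this one, in which both of its agents have been present. Set
$$\lambda_p=\min\{h,\ \log(e+m_p/b)\}.$$
2. Let $\hat u_p$ be $\bar u_p+8\sqrt{\lambda_p}\,\rho(s_p)$, clipped to $[-1,1]$. If $s_p=0$, let $\hat u_p=1$.
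3. Play any outcome that is stable for $\hat u$.

**Theorem 4.1.** *In every environment, this algorithm satisfies*

$$\mathbb E R_T=O\big(\min\{nT,\ N\sqrt{nT\ell}\}\big).$$

Restarting with doubled horizons gives the same bound when $T$ is unknown.

### 4.2 Main lemmas

The first lemma extends the main lemma of [JWW+21] to estimates that need not be optimistic.

**Lemma 4.2.** *If $(X,\tau)$ is stable for $\hat u$ on $\mathcal A$, then*

$$
I(X,\tau;u,\mathcal A)\le\sum_{p\in X}(\hat u_p-u_p)^++\max_{S\subseteq\mathcal A}\sum_{p\in X_S}(u_p-\hat u_p)^+ .
$$

*Proof.* For each $S$, stability gives $\sum_{p\in X_S}\hat u_p\le\sum_{a\in S}(\hat u_a(\mu_X(a))+\tau_a)$. The gain of $S$ under $u$ is therefore at most

$$\sum_{p\in X_S}(u_p-\hat u_p)+\sum_{a\in S}\big(\hat u_a(\mu_X(a))-u_a(\mu_X(a))\big).$$

Take positive parts and maximize over $S$. ∎

**Lemma 4.3.** *Every submatching of a canonical matching is canonical. At most $\binom N{2k}$ canonical matchings have $k$ edges.*

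*Proof.* Let $X'\subseteq X_S$ have vertex set $S'$. If $X'\ne X_{S'}$, replacing $X'$ by $X_{S'}$ improves $X_S$, a contradiction. In particular, a canonical matching is determined by its vertex set. ∎

Appendix A combines these lemmas with a maximal inequality to prove Theorem 4.1.

### 4.3 Lower bound

**Theorem 4.4.** *For all $2\le n\le N$ and $T\ge1$,*

$$R^*(N,n,T)=\Omega\big(\min\{nT,\ N\sqrt{nT\ell_-}\}\big).$$

*This holds even if instability is replaced by utility difference.*

**Corollary 4.5.** *If $N$ is large and $n\le N^{1/\log\log N}$, then $R^*=\Theta(\min\{nT,N\sqrt{nT\log n}\})$. If $n=\Theta(N)$, then $R^*=\Theta(\min\{NT,N^{3/2}\sqrt T\})$. For all parameters, Theorems 4.1 and 4.4 differ by a factor $O(\sqrt{\log(eh)})$.*

*Proof.* In the first case, $h/\log(eh)=\Omega(\log N/\log\log N)=\Omega(\log n)$. In the second, $h=O(1)$. In general, $\ell\le\ell_-\log(eh)$. ∎

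We outline the idea behind Theorem 4.4 here and give the proof in Appendix B.

A few *good* pairs have utility $\Delta$, and all others have utility zero. Testing a pair takes about $\Delta^{-2}$ observations and misses a good pair with constant probability. The environment runs for $J$ levels. At each level it offers good pairs that earlier tests missed, hidden among bad pairs that look the same. This keeps the platform searching for $nT\approx N^2J/\Delta^2$ matches, at a total cost of $nT\Delta\approx N\sqrt{nTJ}$.

Three devices make this possible.

* **Keys.** Customers who arrive together must share a set of providers, so the sets offered must come from a small family. A key of $O(J\log(eJ))$ bits describes a set that excludes all of a customer's good providers except one, without revealing the exception.
* **Decoys.** A good provider is withdrawn when its feedback becomes too favorable. Bad providers are withdrawn at a compensating rate, so withdrawals do not reveal the hidden structure.
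* **Induced matchings.** Early levels use small sets of providers. Induced matchings let many such small markets run in one round without interfering.

## 5 What Else Does Adaptivity Cost?

A gap of at most $O(\sqrt{\log\log N})$ remains for intermediate $n$. It comes from the length of the keys, which is $O(J\log(eJ))$ rather than $O(J)$.

**Open Question.** Is Theorem 4.1 tight up to a constant for every $n$?

Our arrival process also uses the true utilities. It would be interesting to find the minimax rate when arrivals follow a known rule that depends only on the platform's own data.

## Appendix A: Proof of Theorem 4.1

Lemma 4.2 gives $R_T\le4nT$. This proves the theorem when $b<1$, so assume $b\ge1$.

Let $S_{p,s}$ be the sum of the first $s$ noise terms of pair $p$. Maxima over $s$ range over the positive counts that $p$ actually reaches, and an empty maximum is zero. For $\lambda\ge1$, define

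$$
Z_p(\lambda)=\sqrt b\,\max_s\big(-S_{p,s}/s-8\sqrt\lambda\,\rho(s)\big)^+ .
$$

**Lemma A.1.** *For every fixed set $D$ of ordered pairs and every $z\ge0$,*

$$\Pr\big(Z_p(\lambda)>z\text{ for all }p\in D\big)\le\exp\big(-|D|(7\lambda+z^{2/3})\big).$$

*The same holds with the sign of the noise reversed.*

*Proof.* For positive numbers $c_p,L_p$, we first show that

$$
\Pr\big(\forall p\in D\ \exists s\le L_p:\ -S_{p,s}\ge c_p\big)\le\prod_{p\in D}e^{-c_p^2/(2L_p)}.\tag{1}
$$

Put $\theta_p=c_p/L_p$. Consider $\prod_{p\in D}\exp(-\theta_pS_{p,s_p}-\theta_p^2s_p/2)$ as time advances, freezing each factor when $-S_{p,s_p}$ first reaches $c_p$. By conditional independence of the noise, this is a supermartingale. On the event in (1), factor $p$ ends at a value of at least $e^{c_p^2/(2L_p)}$. Markov's inequality gives (1).

Suppose $Z_p(\lambda)>z$ is witnessed by $s\in[2^jb,2^{j+1}b)$, where $j\in\mathbb Z$. Since $s\rho(s)$ is increasing,

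$$-S_{p,s}\ge c:=\sqrt b\,\big(8\sqrt\lambda\max\{2^{j/4},2^{3j/4}\}+z2^j\big).$$

With $L=2^{j+1}b$, we have

$$
\frac{c^2}{2L}\ge16\lambda2^{|j|/2}+\frac{z^22^j}{4}\ge8\lambda2^{|j|/2}+z^{2/3}.
$$

The last step uses $A+A'\ge A^{2/3}A'^{1/3}$ with $A=8\lambda2^{-j/2}$ and $A'=z^22^j/4$. Now sum (1) over all choices of one $j$ for each $p$, and use $\sum_{j\in\mathbb Z}e^{-8\lambda2^{|j|/2}}\le e^{-7\lambda}$. ∎

**Lemma A.2.** *Let $W=\max_S\sum_{p\in X_S}Z_p(h)$, where $S$ ranges over all sets of agents. Then $\mathbb EW=O(n)$.*

*Proof.* Let $Q(z)$ be the largest size of a canonical matching in which every edge has an orientation $p$ with $Z_p(h)>z$. By Lemma 4.3, $W\le2\int_0^\infty Q(z)\,dz$.

Put $L_z=2N\exp(-(7h+z^{2/3})/2)$. Lemmas 4.3 and A.1 give

$$
\Pr(Q(z)\ge k)\le\Big(\frac{eN}{2k}\Big)^{2k}2^ke^{-k(7h+z^{2/3})}\le(L_z/k)^{2k}.
$$

Hence $\mathbb EQ(z)\le\sum_{k\ge1}\min\{1,L_z^2/k^2\}\le2L_z$. Integrate over $z$ and use $Ne^{-h}\le n$. ∎

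It remains to sum the two terms of Lemma 4.2 over time.

**Underestimates.** In the $m$-th round in which $p$ is present,

$$(u_p-\hat u_p)^+\le b^{-1/2}\big(Z_p(h)+Z_p(\log(e+m/b))\big).$$

The second terms of Lemma 4.2 therefore sum to at most

$$
b^{-1/2}\Big(TW+\sum_p\sum_{m\ge1}Z_p(\log(e+m/b))\Big).
$$

Lemma A.1 gives $\mathbb EZ_p(\lambda)=O(e^{-7\lambda})$, and $\sum_{m\ge1}(e+m/b)^{-7}=O(b)$. The expectation is thus $O(b^{-1/2}(nT+N^2b))=O(N\sqrt{nT})$.

**Overestimates.** Let $V_p=\max_s\big(S_{p,s}/(s\rho(s))\big)^+$. Lemma A.1 gives $\Pr(V_p>8\sqrt\lambda)\le e^{-7\lambda}$ for all $\lambda\ge1$, so $\mathbb EV_p^4=O(1)$.

Now let $s_p,m_p,\lambda_p$ denote final values. The first match of $p$ contributes at most $2$. A match after $s\ge1$ observations contributes at most $(V_p+8\sqrt{\lambda_p})\rho(s)$. Also, $\sum_{s\le s_p}\rho(s)\le6\sqrt b\,(1+s_p/b)^{3/4}$. By Hölder's inequality, the total is at most

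$$
2N^2+6\sqrt b\,\Big(\sum_p\big(V_p+8\sqrt{\lambda_p}\big)^4\Big)^{1/4}\Big(\sum_p(1+s_p/b)\Big)^{3/4}.
$$

The last sum is at most $2N^2$, because $\sum_ps_p\le nT=bN^2$. Moreover, $\sum_pm_p\le n^2T=nbN^2$, and $\log^2(e+x)$ is concave for $x\ge0$. So

$$\sum_p\lambda_p^2\le N^2\min\{h,\log(e+n)\}^2\le N^2\ell^2.$$

By Jensen's inequality, the expected total is $O(N^2\sqrt{b\ell})=O(N\sqrt{nT\ell})$. This proves Theorem 4.1. ∎

## Appendix B: Proof of Theorem 4.4

We construct a game for one customer (B.1 and B.2), analyze it (B.3 and B.4), and assemble many copies into a market (B.5).

Fix $q=13$, $B=16q$, $\eta=2^{-11}$ and an integer $J\ge1$. Let $M$ be the least power of two with

$$2J^2B^J/\sqrt M\le\eta.\tag{2}$$

Then $M=e^{O(J)}$, and $\eta M$ is an integer.

### B.1 Keys

Choose an odd $d=O(J)$ and a set $Y\subseteq\{\pm1\}^d$ of $MB^{J-1}$ *codewords* such that $|\langle y,y'\rangle|\le d/q$ for distinct $y,y'\in Y$. Independent random vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

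A *key* is an element of $\mathcal K=(\mathbb Z_{qd})^d$, so $\log|\mathcal K|=O(J\log(eJ))$. For a key $g$, define

$$g[y]=\big\lfloor(\langle g,y\rangle\bmod qd)/d\big\rfloor\in\mathbb Z_q.$$

**Lemma B.1.** *Let $y\ne y'$ be codewords.*

1. *For $z\in\{0,\dots,q-1\}$, we have $(g+zy)[y]=g[y]+z$ and $(g+zy)[y']-g[y']\in\{-1,0,1\}$.*
2. *If $g$ is uniform, then $g[y]$ and $g[y']$ are independent and uniform.*
3. *If $g$ is uniform subject to a given value of $g[y]$, and $z$ is independent and uniform on $\{0,\dots,q-1\}$, then $g+zy$ is uniform on $\mathcal K$.*

*Proof.* Adding $zy$ changes $\langle g,y\rangle$ by $zd$ and changes $\langle g,y'\rangle$ by less than $d$ in absolute value. This gives part 1.

Since $y\neq\pm y'$, the matrix with rows $y,y'$ has a $2\times2$ minor equal to $\pm2$. This is invertible modulo the odd number $qd$, which gives part 2.

By part 1, the map $(g,z)\mapsto g+zy$ in part 3 is a bijection onto $\mathcal K$. ∎

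### B.2 A game for one customer

**Arms and blocks.** The arms are the elements of $Y\times[2J]\times\mathbb Z_q^J\times[r]$, for some integer $r\ge1$. Let $K$ be their number. An arm $x$ has a codeword $y(x)$, a *color* in $[2J]$, and *tags* $\zeta_1(x),\dots,\zeta_J(x)$. The last coordinate serves only to adjust $K$.

Partition $Y$ into groups of $M$ codewords. The arms of one group form a *level-1 block*. For $i<J$, partition the level-$i$ blocks into groups of $B$. The union of each group is a *level-$(i+1)$ block*, and the group's members are its *children*. A level-$i$ block has $k_i=KB^{i-J}$ arms.

The game has two further parameters: a gap $\Delta\in(0,1/2]$ and a positive multiple $P$ of $B^{J-1}$. We require

$$P\Delta^2\le\eta K.\tag{3}$$

**The secret.** Draw a uniformly random sequence of distinct colors $\chi_1,\dots,\chi_J$. Draw an independent uniform key $g_v$ for every block $v$ of every level.

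An arm $x$ *fits at level $i$* if $\zeta_i(x)=g_v[y(x)]$, where $v$ is its level-$i$ block. Define

$$
w_i(x)=\begin{cases}\dfrac{J}{4k_i}\,2^{i-j}&\text{if }x\text{ has color }\chi_j\text{ with }j\ge i\text{ and fits at levels }i+1,\dots,j,\\[4pt]0&\text{otherwise,}\end{cases}
$$

and let $w_i^*(x)=q\,\mathbf 1\{x\text{ fits at level }i\}\,w_i(x)$. Write $w(v)=\sum_{x\in v}w(x)$ for any function $w$ on arms. Counting tags shows that every level-$i$ block $v$ satisfies

$$
w_i(v)=w_i^*(v)=\frac18\sum_{j=i}^J(2q)^{i-j}\le\frac14.\tag{4}
$$

Each codeword of $v$ carries an equal share of this mass. Since $B=16q$, we also have

$$w_{i+1}^*(x)\le w_i(x)/8.\tag{5}$$

**Good arms and tokens.** Independently in each level-1 block, select arm $x$ with probability $w_1^*(x)$, and select nothing with the remaining probability. The selected arms are *good*. Each pull returns an independent reward in $\{\pm1\}$, with mean $\Delta$ for a good arm and mean $0$ otherwise. These means never change.

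Each block of the current level holds at most one *token*, which is one of its good arms. Initially, every good arm is a token. Each arm also has a number $\sigma_x\in(0,1]$, initially $1$, which acts as a capped likelihood ratio.

**Rules for level $i$.** Each level has three parts.

*1. Opening.* Consider each level-$i$ block $v$. If it has a token $x$, publish $f_v=g_v+z\,y(x)$ for a fresh uniform $z\in\{0,\dots,q-1\}$. Otherwise, publish $f_v=g_v$. The *menu* of $v$ consists of the arms $x'\in v$ whose color is not among $\chi_1,\dots,\chi_{i-1}$ and for which

$$\zeta_i(x')-f_v[y(x')]\notin\{-1,0,1\}.$$

Set $U_v=1$.

*2. Steps.* The player takes $P$ steps, exactly $P_i=PB^{i-J}$ in each block, in an order it chooses adaptively. In a step in block $v$, it *names* at most $\eta k_i$ arms of $v$, and it may pull one arm from the menu of $v$. The *cost* of the step is

$$
\mathbf 1\{v\text{ has a token that is in the menu and is not named}\}-\mathbf 1\{\text{the token of }v\text{ is pulled}\},
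$$

evaluated before the following update.

If arm $x$ is pulled and returns $\xi$, put $w=w_i(x)$ and

$$
\sigma'=\min\{1,\sigma_x(1+\Delta\xi)\},\qquad \kappa=\sigma_x(1+\Delta\xi)-\sigma',\qquad U'=U_v+w(\sigma'-\sigma_x),
$$

$$
\beta=\frac{2J\kappa}{k_i},\qquad\gamma=\frac{wk_i}{2J(U'+w\kappa)}.
$$

* If $x$ is the token, *discard* it with probability $\kappa/(\sigma'+\kappa)$. A discard leaves $v$ without a token and *closes* the color of $x$.
* If no discard occurs, whether or not $x$ is the token, close the color of $x$ with probability $\beta(1-\gamma)/(1-\beta\gamma)$.

Closing a color removes all arms of that color from the menu of $v$. Finally, set $\sigma_x=\sigma'$. Set $U_v=U'/(1-\gamma)$ if a color was closed, and $U_v=U'$ otherwise.

*3. Merging.* Publish $\chi_i$, and let $\sigma_x^+=\min\{1,2\sigma_x\}$. If $i<J$, put $\nu(x)=w_{i+1}^*(x)\sigma_x^+$. Each level-$(i+1)$ block scans its children $v_1,\dots,v_B$ in order and keeps the first token it accepts, if any. It accepts the token $x$ of $v_c$ with probability

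$$
\frac{\nu(x)\,U_{v_c}}{\big(1-\nu(v_1\cup\dots\cup v_{c-1})\big)\,w_i(x)\,\sigma_x}.\tag{6}
$$

All other tokens cease to be tokens. Then replace $\sigma$ by $\sigma^+$.

The player's *history* $H$ consists of its random seed, the published keys and colors, the rewards, and the closures. The player does not observe tokens or costs. Its choices, the menus and $\sigma$ are functions of $H$.

**Lemma B.2.** *We always have $3/4\le U_v\le2$, and the rules specify valid probabilities. The only good arm that can be in a menu is the current token of its block.*

*Proof.* Let $V=U_v-\sum_{x\in v}w_i(x)\sigma_x$. By (4), $V$ starts in $[3/4,1]$. Passing to $(\sigma',U')$ leaves $V$ unchanged, and a closure can only increase it. Inductively, both $U_v$ and $U'$ are at least $3/4$. Hence $\gamma\le2^{i-j}/6$ for color $\chi_j$ with $j\ge i$, and $\gamma=0$ for all other colors.

Since $U'\le V+1/4$, a closure multiplies $V+1/4$ by at most $1/(1-\gamma)$. Each color closes at most once in $v$, so the values of $\gamma$ at closures sum to at most $1/3$. Therefore $U_v\le(5/4)/(1-1/3)<2$.

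Next, $\beta\le1$ because $\kappa\le\Delta$ and $k_i\ge2J$. Every token has $w_i(x)>0$, and (4) and (5) bound (6) by $2/3$.

For the last claim, let $x$ be a good arm with color $\chi_j$. If $j<i$, its color excludes it. If $j\ge i$, it fits at level $i$. Distinct good arms have distinct codewords, so Lemma B.1(1) excludes $x$ unless it was the token at the opening. If it was the token and has since been discarded, its color is closed. ∎

### B.3 The player learns little

Let $\Theta_i$ consist of $\chi_i,\dots,\chi_J$ and the secret keys of levels above $i$. It determines $w_i$. The *state* during level $i$ consists of $H$, $\Theta_i$ and the tokens. Each $U_v$ is a function of $(H,\Theta_i)$. By Lemma B.2, a pulled arm is good exactly when it is a token, so the rules act on states as a Markov kernel.

Define a *reference game* for the same player as follows. Published keys and rewards are independent and uniform, and each pull closes a color with probability $\beta$. The secret is drawn as before, but affects $H$ only through the published colors.

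Under the *ideal law*, $(H,\Theta_i)$ is distributed as in the reference game. Given $(H,\Theta_i)$, the tokens of different blocks are independent, with

$$
\Pr(\text{the token of }v\text{ is }x\mid H,\Theta_i)=w_i(x)\sigma_x/U_v\qquad(x\in v).\tag{7}
$$

**Lemma B.3.** *After any fixed number of steps of any level, the law of the state is within total variation distance $\eta$ of the ideal law.*

*Proof.* We bound the error introduced by each part of a level when that part starts from the ideal law.

*Steps.* Start from the ideal law at the opening of level $i$ and follow the true rules. We check that (7) is preserved. Condition on $(H,\Theta_i)$, and suppose that $x\in v$ is pulled. Write $\sigma'_{x'}$ for the updated value at arm $x'$. Then

$$
\Pr(\xi)=\frac12\Big(1+\frac{\Delta\xi w\sigma_x}{U_v}\Big)=\frac{U'+w\kappa}{2U_v},\qquad
\Pr(\xi,\text{ discard})=\frac{w\kappa}{2U_v},
$$

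$$
\Pr(\xi,\text{ the token afterwards is }x')=\frac{w_i(x')\sigma'_{x'}}{2U_v}.
$$

Given $\xi$, a discard thus has probability $\beta\gamma$. A closure has probability $\beta\gamma+\beta(1-\gamma)=\beta$, exactly as in the reference game.

Given $\xi$ and no discard, the token is $x'$ with probability $w_i(x')\sigma'_{x'}/U'$, independently of whether a color closes. If no color closes, there was no discard. If a color closes, there was no discard with probability $1-\gamma$. In both cases, (7) holds with the updated $U_v$. The step involves only the token of $v$, so independence across blocks is preserved.

The law of $(H,\Theta_i)$ therefore differs from the reference law only through the conditional means of the rewards. By (7), these are at most $\Delta J/(3k_i)$. A sign with mean $m$ has relative entropy at most $m^2$ from a uniform sign. By the chain rule and (3), the relative entropy accumulated during the level is at most

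$$\frac{P\Delta^2J^2}{9k_i^2}\le\frac{KJ^2}{k_1^2}\le\frac{J^2B^J}{M}.$$

The tokens have the same conditional law (7) in both cases. By Pinsker's inequality, the state stays within $JB^J/\sqrt M$ of the ideal law throughout the level.

*Merging and opening.* Start from the ideal law after the last step of level $i<J$. By (6), (7) and induction over the children, the new token of a level-$(i+1)$ block $v$ is $x$ with probability $\nu(x)$. These tokens are independent given $(H,\Theta_i)$.

Now condition only on $H$, $\chi_i$ and $\Theta_{i+1}$. The keys $g_v$ of level $i+1$ are independent and uniform, and

$$\nu(x)=q\,\mathbf 1\{g_v[y(x)]=\zeta_{i+1}(x)\}\,w_{i+1}(x)\sigma_x^+.$$

By parts 2 and 3 of Lemma B.1,

$$\Pr(f_v=f,\text{ the token of }v\text{ is }x)=w_{i+1}(x)\sigma_x^+/|\mathcal K|.$$

This is exactly the ideal probability. The probability that $f_v=f$ and there is no token is $(1-\nu(v))/|\mathcal K|$, with $\nu$ evaluated at $g_v=f$. The ideal value of this probability is $(1-\mathbb E\nu(v))/|\mathcal K|$. The error for block $v$ is therefore $\frac12\mathbb E|\nu(v)-\mathbb E\nu(v)|$.

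Split $\nu(v)$ into the contributions of the $M'\ge M$ codewords of $v$. Each lies in $[0,1/(4M')]$ by (4), and they are pairwise independent by Lemma B.1(2). Hence $\operatorname{Var}\nu(v)\le1/M$. The blocks are independent, so the total error is at most $B^J/\sqrt M$. The same calculation, with $\nu=w_1^*$, covers the opening of level 1.

Markov kernels do not increase total variation distance. The errors therefore add up to at most $J(J+1)B^J/\sqrt M$, which is at most $\eta$ by (2). ∎

### B.4 The cost of the game

**Lemma B.4.** *Every player has expected total cost at least $11\eta JP$.*

*Proof.* Let $F_v$ be the event that, after the last step of its level, $v$ has a token that is in its menu. Within a level, menus only shrink and tokens are never replaced. So the cost in a level-$i$ block $v$ is at least

$$
P_i\mathbf 1\{F_v\}-\sum_{\text{steps in }v}\big(\mathbf 1\{\text{token named}\}+\mathbf 1\{\text{token pulled}\}\big).\tag{8}
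$$

We first evaluate each term under the ideal law.

In the reference game, given $H$, each $\chi_j$ with $j\ge i$ is uniform on the unpublished colors. There are between $J$ and $2J$ of these. Hence $\mathbb E[w_i(x)\mid H]\le1/(2k_i)$ for every arm, and $\mathbb E[w_i(x)\mid H]\ge1/(8k_i)$ for every arm in a menu.

By (7) and Lemma B.2, each summand in (8) has ideal expectation at most $\frac43(\eta k_i+1)/(2k_i)\le2\eta$. Likewise,

$$
\Pr_{\rm ideal}(F_v)\ge\frac1{16k_i}\,\mathbb E\sum_{x\in\text{menu of }v}\sigma_x .\tag{9}
$$

Let $D_i=K^{-1}\mathbb E\sum_x(1-\sigma_x)$, evaluated after the last step of level $i$ in the reference game.

At the opening, the menus together contain at least $(1-\frac12-\frac3q)K\ge K/4$ arms. A closure removes at most $k_i/(2J)$ arms and has probability $2J\kappa/k_i$. So the expected number of arms removed during the level is at most the expected sum of the values $\kappa$. That expected sum is at most $KD_i$, because $\sum_x\sigma_x$ plus the running sum of $\kappa$ is a martingale during the level. Thus (9) gives

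$$
\text{average over level-}i\text{ blocks of }\Pr_{\rm ideal}(F_v)\ \ge\ \frac1{16}\Big(\frac14-2D_i\Big).\tag{10}
$$

To bound $D_i$, let $\Phi(\sigma)=\sigma-1-\log\sigma\ge0$. The sum $\sum_x\Phi(\sigma_x)$ starts at zero. Capping at $1$ does not increase $\Phi$, so a pull in the reference game increases the sum by at most $-\frac12\log(1-\Delta^2)\le\Delta^2$ in expectation.

Replacing $\sigma$ by $\min\{1,2\sigma\}$ decreases $\Phi$ by at least $(1-\sigma)^2/8$. Indeed, the decrease is $\Phi(\sigma)\ge(1-\sigma)^2/2$ if $\sigma\ge1/2$, and it is $\log2-\sigma\ge1/8$ otherwise. By Jensen's inequality and (3),

$$\frac K8\sum_{i=1}^JD_i^2\le JP\Delta^2\le\eta JK.$$

So the average of the $D_i$ is at most $\sqrt{8\eta}=1/16$. The average of (10) over levels is then at least $1/128=16\eta$.

By Lemma B.3, passing to the true law changes $\Pr(F_v)$ by at most $\eta$, and changes the expectation of each summand in (8) by at most $2\eta$. The expected total cost is at least $(16-1-2-2)\eta JP$. ∎

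### B.5 From the game to a market

**Proposition B.5.** *There is a constant $C_0$ with the following property. If $\log n\ge C_0J$ and $\log(N/n)\ge C_0J\log(eJ)$, then the minimax cumulative utility difference is $\Omega(\min\{nT,N\sqrt{nTJ}\})$.*

*Proof.* For large enough $C_0$, we can choose $r$ so that $n/4\le K\le n/2$. Put $R=4^J|\mathcal K|K$. Again for large enough $C_0$, we have $N\ge2R|\mathcal K|$ and $N\ge2q|Y|K$.

**Induced matchings.** Define a bipartite graph $\Gamma$ between $\mathcal K$ and $Y\times\mathbb Z_q$ by joining $f$ to $(y,\zeta)$ when $f[y]=\zeta+2$. It has density $1/q$. By Lemma B.1(1), the sets

$$\big\{\big(g+2y,\ (y,g[y])\big):y\in Y\big\},\qquad g\in\mathcal K,$$

partition its edges. Each is an induced matching, since $(g+2y)[y']-g[y']\ne2$ for $y'\ne y$.

Group customers into *cohorts* of size $R$ and providers into *panels* of size $K$. Arrange the cohorts into as many complete copies of the left side of $\Gamma$ as possible. Do the same with the panels and the right side. This uses at least half of each side of the market.

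A cohort and a panel are *linked* if their vertices are adjacent in $\Gamma$. The links split into induced matchings of size $|Y|$.

**Utilities.** Identify the providers of each panel with the arms. For every customer and every panel linked to her cohort, run an independent copy of the game. The number $G$ of games satisfies $GK=\Theta(N^2)$.

A customer has utility $\Delta$ for the good arms of her games. All other utilities are zero. Her feedback for an arm of one of her games is the reward in that game. All other feedback is zero.

**Arrivals.** All games go through the levels together. At level $i$, split each induced matching of links into *bundles* of $B^{J-i}$ links. For every bundle and every level-$i$ block $v$, run a *phase* of

$$\frac{(1-\eta)RP_i}{\eta k_i}=(\eta^{-1}-1)\,4^J|\mathcal K|P$$

rounds.

In each round of the phase, and for each link of the bundle, select $\eta k_i$ customers from the cohort. They must have the same current menu in $v$, and each must have taken fewer than $P_i$ steps in $v$. Make this selection by a fixed rule that uses only menus and step counts. These customers arrive, together with the providers in their common menu.

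Such a selection always exists. By the length of the phase, at least $\eta R$ customers of the cohort have steps left. A menu is determined by a key and a set of colors, so there are at most $4^J|\mathcal K|$ menus. Some menu is therefore shared by at least $\eta K\ge\eta k_i$ of these customers.

Each round has $\eta K$ customers and at most $K$ providers, so at most $n$ agents arrive.

Each selected customer takes one step in her game. She pulls an arm if the platform matches her to a provider in her menu. She names the tokens of the other customers selected for her link. Naming has no effect on how any game evolves.

At the end of the phase, all unused steps are taken idly, with nothing named or pulled and with no round elapsing. Exactly an $\eta$ fraction of all steps are idle. The total number of rounds is

$$T_0=\frac{(1-\eta)GJP}{\eta K}.$$

**Regret.** Fix a round. Because the bundle is an induced matching, and by Lemma B.2, the only present provider for whom a customer can have positive utility is her token. So the platform's total utility is $\Delta$ times the number of tokens pulled.

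The customers whose tokens are present and unnamed have distinct tokens. They can all be matched to their tokens at once. Hence the utility difference of the round is at least $\Delta$ times the sum of the costs of its steps.

From the viewpoint of any one game, the rest of the market is a valid player. Its seed contains the platform's randomness and all the randomness of the other games. From this seed and the game's own history, it can reconstruct every arrival, match and named set. Lemma B.4 therefore applies to each game.

Each idle step costs at most $1$. So the expected cumulative utility difference is at least

$$10\eta\,\Delta GJP=\Omega(\Delta nT_0).\tag{11}$$

Some fixed choice of secrets and good arms attains this average. With that choice, the utilities are fixed, and arrivals depend only on the past and the environment's randomness. This is an environment in the sense of Section 3.

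**Parameters.** Let $T_1$ be the value of $T_0$ when $P=B^{J-1}$. Since $JB^{J-1}\le K$, we have $T_1=O(N^2/n)$.

Suppose $T\ge T_1$. Take the largest multiple $P$ of $B^{J-1}$ for which $T_0\le T$, so that $T_0\ge T/2$. Let nobody arrive after round $T_0$. Set

$$\Delta=\min\big\{1/2,\sqrt{\eta K/P}\big\}=\Omega\big(\min\{1,N\sqrt{J/(nT)}\}\big).$$

Then (3) holds, and (11) gives the claim.

Suppose $T<T_1$. Restarting an algorithm every $T$ rounds shows that the minimax value at horizon $T_1$ is at most $\lceil T_1/T\rceil$ times the value at horizon $T$. The former is $\Omega(nT_1)$, by the previous case and $T_1=O(N^2/n)$. So the latter is $\Omega(nT)$. ∎

### B.6 Completing the proof

If $\ell_-$ exceeds a sufficiently large constant, apply Proposition B.5 with $J=\lfloor c\,\ell_-\rfloor$ for a small constant $c>0$.

Otherwise, it suffices to prove a bound of $\Omega(\min\{nT,N\sqrt{nT}\})$. If $n\ge2e^{2C_0}$, apply the proposition with $J=1$ and with $\lfloor ne^{-C_0}\rfloor$ in place of $n$.

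It remains to treat bounded $n$. Take $L=\min\{T,\lfloor N/2\rfloor^2\}$ distinct customer–provider pairs. Let each pair arrive alone for $s=\lfloor T/L\rfloor$ rounds. The provider's utility is zero. The customer's utility is $\pm\Delta$ with an independent uniform sign, where $\Delta=1/(4\sqrt s)$, and her feedback lies in $\{\pm1\}$.

For each pair, the relative entropy between the observations under the two signs is at most $3s\Delta^2=3/16$. By Pinsker's inequality, in each round the platform decides wrongly whether to match with probability at least $1/3$. Each error has utility difference $\Delta$. The expected total is at least $Ls\Delta/3=\Omega(\min\{T,N\sqrt T\})$.

Since Subset Instability is at least the utility difference, Theorem 4.4 follows. ∎
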